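# Optimal Approximation of Pure Nash Equilibrium in Random Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical game, each of $N$ players chooses one of $k$ actions and is paid according to her own choice and those of her neighbors. The game is $\lambda$-Lipschitz if no single neighbor can change her payoff by more than $\lambda$. On worst-case graphs of degree $d$, reaching regret a small constant times $\lambda d$ is PPAD-hard. Yau gave a quasipolynomial time approximation scheme for the polymatrix case on random graphs of degree $\mathrm{poly}(k,1/\epsilon,\ln N)$.

We treat arbitrary Lipschitz payoffs on random graphs of any constant average degree $d$. With high probability over the graph, every $\lambda$-Lipschitz game on it has a **pure** profile in which every player has regret
$$O\big(\lambda\min\{d,\sqrt{d\ln k}\}\big),$$
and a deterministic algorithm finds one in time $O_{d,k}(N)$. The payoffs may be chosen after the graph is seen. The regret is optimal up to an absolute constant, because better pure equilibria need not exist. The proof has two main steps. First, boundedly many rounds of color refinement make any labeling of a random graph locally resemble a branching process. Second, a fixed point argument gives a message passing algorithm for games on that process.

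## 1 Introduction

Nash equilibria always exist, but finding one is PPAD-complete [DGP09]. Graphical games [KLS01] describe large populations succinctly, yet they remain hard at constant accuracy and constant degree [Rub18, DFHM22].

A natural restriction is that each neighbor has little influence. Azrieli and Shmaya [AS13] showed that such Lipschitz games have approximate equilibria in pure strategies. Their proof samples from a mixed equilibrium, so it gives no efficient algorithm.

In fact, the restriction does not help in the worst case. Take Rubinstein's hard games of degree three and replace each player by $m$ copies, who play against the averages of the neighboring groups. The new game has degree $d=3m$ and $\lambda=O(1/m)$, and averaging within groups recovers an approximate equilibrium of the original. Thus regret $c\lambda d$ is PPAD-hard for an absolute constant $c>0$. This population reduction is used in [GK22].

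Yau [Yau21] proposed making the graph random, and asked which games then become tractable. His algorithm handles smooth polymatrix games, whose payoffs are sums over edges. Its analysis bounds pairwise correlations using the spectrum of the graph. A general Lipschitz payoff depends on the joint behavior of a whole neighborhood. It could, for example, be the distance from the neighbors' actions to an error correcting code. Pairwise correlations do not control such a payoff. This leads to the question

> *On a random graph, can the pure approximate equilibria of all Lipschitz games be computed efficiently, at the best accuracy for which they are guaranteed to exist?*

We show that they can, in linear time, for every fixed degree and number of actions. The reason is that a random graph has no short description. If the payoffs were arranged with long range dependencies at many scales, each scale would shorten the description of the graph. Hence at some bounded scale the game looks like a game on a branching process with finitely many types. The fixed point problem for that process has size independent of $N$.

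## 2 Preliminaries

**Notation.** The graph $G=(V,E)$ has $V=[N]$, and $\partial v$ is the set of neighbors of $v$. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance, with natural logarithms. "With high probability" means with probability $1-o(1)$ as $N\to\infty$. A payoff query or an arithmetic operation takes unit time.

**Definition (Lipschitz Graphical Game).** Each player $v$ has a payoff function $u_v:[k]\times[k]^{\partial v}\to\mathbb R$. The game is *$\lambda$-Lipschitz* if changing one coordinate of $x$ changes $u_v(a,x)$ by at most $\lambda$. The dependence on the player's own action $a$ is unrestricted.

**Definition (Pure Approximate Equilibrium).** The *regret* of $v$ in a profile $x\in[k]^V$ is
$$\max_a u_v(a,x_{\partial v})-u_v(x_v,x_{\partial v}).$$
The profile is a *pure $\epsilon$-equilibrium* if every player has regret at most $\epsilon$.

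**Definition (Spread Random Graph).** A random simple graph is *$d$-spread* if there is a constant $A$, independent of $N$, such that
$$\mathbb P(F\subseteq E)\le A(d/N)^{|F|}\quad\text{for every set $F$ of vertex pairs.}$$

This includes $G(N,d/N)$ and every block model with edge probabilities at most $d/N$. The uniform $d$-regular graph is $3d$-spread (Appendix C).

**Theorem 1 (Lipschitz Nash Equilibrium).** *There is an absolute constant $C$ with the following property. For all integers $d\ge1$ and $k\ge2$ there is a deterministic algorithm such that, with high probability over a $d$-spread graph $G$, the following holds. Given any $\lambda>0$ and any $\lambda$-Lipschitz game on $G$ with $k$ actions, the algorithm returns a pure $\epsilon$-equilibrium with*
$$\epsilon=C\lambda\min\{d,\sqrt{d\ln k}\}$$
*in time $O_{d,k}(N)$.*

**Theorem 2 (Optimality).** *There is an absolute constant $c>0$ such that, for every $k\ge 2$, every graph of average degree $\bar d>0$ carries a $1$-Lipschitz polymatrix game with $k$ actions and no pure $c\min\{\bar d,\sqrt{\bar d\ln k}\}$-equilibrium.*

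On $G(N,d/N)$ and on random regular graphs, the thresholds for guaranteed existence and for linear time computation therefore agree up to an absolute constant.

For fixed $k$, Theorem 1 also covers the setting of [Yau21] at all densities. A polymatrix game is *$L$-smooth* if each edge payoff has absolute value at most $L/d$.

**Corollary 3.** *Fix $k\ge2$ and $0<\epsilon\le L$. Let $C'L^2\epsilon^{-2}\ln k\le d(N)\le N$, where $C'$ is a large absolute constant. With high probability over $G(N,d/N)$, a randomized algorithm finds a pure $\epsilon$-equilibrium of any $L$-smooth polymatrix game on the graph, with probability $1-o(1)$, in time $O_{k,L,\epsilon}(N+|E|)$.*

The constants in our running times are iterated exponentials, so we do not improve on [Yau21] when $k$ grows quickly with $N$. We give no guarantee on social welfare. Theorem 2 concerns pure profiles, and we leave open whether mixed equilibria can be computed to higher accuracy.

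## 3 Related Work

The closest work is [Yau21], which builds on the conditioning method of [BRS11, RT12]. It finds mixed $\epsilon$-equilibria of $L$-smooth polymatrix games at degree $(Lk/\epsilon)^8\ln^3N$, in time $(Nk)^{O(L^4\epsilon^{-4}\ln k)}$. Our Section 8 simplifies its Best Response Pursuit.

For $n$-player Lipschitz games, [AS13] proves the existence of pure equilibria with regret $\lambda\sqrt{8n\ln(2kn)}$. Goldberg and Katzman [GK22] prove PPAD-completeness for a range of parameters. Efficient algorithms are known for anonymous Lipschitz games [DP15]. Exact pure equilibria on random graphs with random payoffs are studied in [DDM11]. The recently announced PCP theorem for PPAD [Ope26] extends worst-case hardness to solutions that violate a small fraction of the constraints.

Our potential function is a form of Bowen's $f$-invariant [Bow10] and of the entropies in [BC15, BS18]. Its monotonicity, its first moment lower bound, and its equality case for Markov processes are known; see [BBS21]. We turn these facts into a regularity lemma that is uniform over labelings. The other borrowed ideas are nonbacktracking messages from belief propagation, min-wise hashing [Bro97], and geometrically shrinking tolerances as in [Spe85].

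## 4 A Refinement Hierarchy for Nash Equilibrium

**Idealized Game.** Suppose the players had boundedly many types, and the types of a player's neighbors were independent given her own. We could solve a finite game between types and apply concentration to each neighborhood. Adversarial payoffs give no such independence, so we refine the types until it approximately holds.

**Color Refinement.** In a *ported graph*, the edges at each vertex $v$ are numbered $1,\dots,\deg v$. All our vertex colorings $\chi$ determine the degree. The half-edge $(v,j)$ has color $h(v,j)=(\chi(v),j)$, and $\tilde h(v,j)$ denotes the color of the opposite half-edge. The *refinement* of $\chi$ is
$$\chi^+(v)=\big(\chi(v),\tilde h(v,1),\dots,\tilde h(v,\deg v)\big).$$
Write $\chi^{(n)}$ for the result of $n$ refinements.

**The Branching Process.** Let $Q_{\tau,j}$ be the law of $\tilde h(v,j)$ for a uniform vertex $v$ of color $\tau$. The random tree $\mathcal T(\chi)$ has a root colored like a uniform vertex. At a node of color $\tau$, each port $j$ that does not lead to the parent independently draws $(\tau',j')\sim Q_{\tau,j}$. It receives a child of color $\tau'$, attached through the child's port $j'$.

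**Views.** The *depth-$r$ view* from a vertex is the tree of its nonbacktracking walks of length at most $r$, labeled with colors and ports. Let $\mu_r(\chi)$ be its law at a uniform vertex. Let $\nu_r(\chi)$ be the law of $\mathcal T(\chi)$ cut at depth $r$.

**Lemma 4 (Markov Regularity).** *Fix positive integers $d\le D$, $q$ and $r$, and fix $\gamma>0$. There is an $n_0$ such that a $d$-spread graph has the following property with high probability. For every ported spanning subgraph of maximum degree at most $D$, and every coloring $\chi$ of it with at most $q$ colors, some $n\le n_0$ satisfies*
$$\mathrm{TV}\big(\mu_r(\chi^{(n)}),\nu_r(\chi^{(n)})\big)\le\gamma .$$

The proof is in Section 6.

## 5 Rounding Algorithms

We obtain actions from colors in two phases. A message passing algorithm satisfies all but an $O(1/\sqrt d)$ fraction of the players. A short sequence of best responses then satisfies the rest.

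We may assume $\lambda=1$ by scaling, and $d\ge100$ by increasing $C$. Set $D=20d$ and $\kappa=\ln(2k)$. Let $\theta$ be the least power of two with $\theta\ge50\sqrt{D\kappa}$, and put
$$b_r=16^{-r},\qquad \theta_r=2^{-r}\theta,\qquad R=\max\{r:b_r\ge D^{-1/2}\}.$$
Then $R\ge1$, and $\theta_0,\dots,\theta_R$ are positive integers.

Each player independently draws the following, all uniformly:

- an ordering of $[k]$;
- a level $\ell\in\{2,\dots,\theta+1\}$;
- integer thresholds $\Theta_r\in[8\theta-6\theta_r,\,8\theta-5\theta_r)$ for $0\le r<R$.

For $U\in\mathbb Z^k$, let $\mathrm{Pick}(U)$ be the first element, in her ordering, of
$$S_\ell(U)=\{a:U(a)\ge\max U-\ell\}.$$

> **Algorithm 1: Respond.** The input is an integer payoff table $u$ and action vectors $w^0,\dots,w^{R-1}$ indexed by the player's ports.
>
> 1. Set $x^0=1$.
> 2. For $r=0,\dots,R-1$, let $U^r=u(\cdot,w^r)$. If $\max U^r-U^r(x^r)>\Theta_r$, set $x^{r+1}=\mathrm{Pick}(U^r)$. Otherwise set $x^{r+1}=x^r$.

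> **Algorithm 2: Messages.** The parameter $K$ consists of a stochastic $k\times k$ matrix $K_h^r$ for each half-edge color $h$ and each $r<R$.
>
> 1. For each half-edge $e=(v,j)$, of color $h$, player $v$ runs Respond on her incoming messages, with those on port $j$ replaced by the constant $1$. Call the resulting actions $x_e^0,\dots,x_e^R$.
> 2. In round $r<R$ she sends along $e$ a sample $w_e^r\sim K_h^r(x_e^r,\cdot)$, using fresh randomness. In round $R$ she sends $w_e^R=x_e^R$.
> 3. Her output $X_v$ is the last action of Respond run on all her incoming messages.
>
> All runs at $v$ use the same ordering, level and thresholds.

This is well defined, because $x_e^r$ depends only on messages from earlier rounds. The regret of $v$ in $X$ is determined by her depth-$(R+1)$ view and the random choices within it.

**Lemma 5 (Rounding on the Tree).** *Suppose the degrees are at most $D$ and each color of $\chi$ specifies an integer, $1$-Lipschitz payoff table. There is a $K$ such that, when Algorithm 2 runs on $\mathcal T(\chi)$, the root has regret greater than $10\theta$ with probability at most $4/\sqrt d$.*

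The proof is in Section 7. For the second phase, call $G$ *$s$-sparse* if every nonempty vertex set $S$ with $|S|\le sN/(10d)$ spans fewer than $s|S|$ edges.

**Lemma 6 (Graph Properties).** *For $d\ge100$, a $d$-spread graph has each of the following properties with high probability.*

1. *It is $s$-sparse, for any given integer $s\ge\sqrt d$. Here $s$ and $d\le N$ may depend on $N$.*
2. *At most $N/\sqrt d$ vertices have degree greater than $D$.*
3. *It has at most $\sqrt N$ cycles of length at most $2R+2$.*

**Lemma 7 (Cleanup).** *Consider a $1$-Lipschitz game on an $s$-sparse graph. Given a pure profile in which at most $sN/(20d)$ players have regret greater than $\epsilon$, we can find a pure $(\epsilon+4s)$-equilibrium in time $O(kN+|E|)$. If $s=10d$, we can find a pure $40d$-equilibrium in this time from any starting profile.*

These are proved in Appendix C and Section 8.

**Proof of Theorem 1.** Lemmas 6 and 7 with $s=10d$ give $|E|=O(dN)$ and regret $40d$. It remains to achieve regret $O(\sqrt{d\ln k})$.

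*Reducing to finitely many tables.* Fix every player of degree greater than $D$ to action $1$. Delete her edges and give her the zero payoff table, so that Algorithm 2 leaves her at action $1$.

For each other player, substitute the fixed actions and round payoffs down to integers. Subtract a constant so that $\max_a u_v(a,1,\dots,1)=0$. All payoffs are now at most $D$, and the best payoff against any profile is at least $-D$. Raise every payoff below $-D-11\theta$ to that value.

These operations preserve the $1$-Lipschitz property. An action with regret at most $10\theta$ in the new table was not raised at that profile, so its original regret is at most $10\theta+1$. Number the ports arbitrarily and let $\chi(v)$ consist of the new degree and table. The number of possible colors depends only on $d$ and $k$.

*A good choice of parameters exists.* Apply Lemma 4 with $r=R+1$ and $\gamma=1/\sqrt d$. Then apply Lemma 5 to the resulting $\chi^{(n)}$.

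Round each row of $K$ to a probability vector with entries in $\frac1M\mathbb Z$, moving it by at most $k/M$ in total variation. A view involves at most $R(D+1)^{R+2}$ samples from these rows. For a large constant $M=M(d,k)$, rounding therefore adds at most $1/\sqrt d$ to the failure probability.

By Lemma 6(3), all but $o(N)$ views contain no repeated vertex. In these views the random choices are independent, as they are on the tree. So for large $N$, the expected number of players with regret greater than $10\theta$ in the new game is at most $7N/\sqrt d$.

*Finding the profile.* Enumerate all $n\le n_0$ and all $K$ with entries in $\frac1M\mathbb Z$. There are boundedly many choices. For each, the expectation above is a sum of $N$ terms. Every term depends on boundedly many random choices with finite ranges, and every choice affects boundedly many terms. We can thus compute all these expectations, select the smallest, and fix the random choices by the method of conditional expectations, in time $O_{d,k}(N)$.

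Counting the players of high degree, at most $8N/\sqrt d$ players now have original regret greater than $10\theta+1$. Apply Lemma 7 with $s=\lceil160\sqrt d\rceil$. Every regret is then at most $10\theta+1+4s=O(\sqrt{d\ln k})$. ∎

## 6 Mutual Information under Refinement

We now prove Lemma 4. Fix a ported graph of maximum degree at most $D$ and average degree $\bar d$. We may assume it has an edge. Functions of vertices are evaluated at a uniform vertex, and functions of half-edges at a uniform half-edge. Define
$$\Phi(\chi)=H(\chi)-\frac{\bar d}{2}\,I(h;\tilde h).$$
The pair $(h,\tilde h)$ is exchangeable, so
$$I(h;\tilde h)=H(h,\tilde h)-2H(\tilde h\mid h).\tag{1}$$

**Lemma 8.** *Let $h^+,\tilde h^+$ be the half-edge colors for $\chi^+$. Then $\Phi(\chi)-\Phi(\chi^+)=T+\frac{\bar d}2J$, where*
$$T=\bar d\,H(\tilde h\mid h)-H(\chi^+\mid\chi)\ge0,\qquad J=I(h^+;\tilde h^+\mid h,\tilde h)\ge0 .$$

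*Proof.* We have $\mathbb P(h=(\tau,j))=\mathbb P(\chi=\tau)/\bar d$. Hence $T$ is the average, over the color $\chi(v)$, of the relative entropy between the conditional law of $(\tilde h(v,j))_j$ and the product of its marginals. In particular $T\ge0$.

Each of $h^+$ and $\tilde h^+$ determines $(h,\tilde h)$, so $I(h^+;\tilde h^+)=H(h,\tilde h)+J$. Therefore
$$\Phi(\chi^+)=H(\chi)+\bar d\,H(\tilde h\mid h)-T-\frac{\bar d}2\big(H(h,\tilde h)+J\big).$$
Now apply (1). ∎

On a random graph, the potential has a lower bound that does not depend on the number of colors.

**Lemma 9.** *Fix $q'$. With high probability, every coloring with at most $q'$ colors of every ported spanning subgraph of maximum degree at most $D$ has $\Phi\ge-D\ln D-1$.*

*Proof.* Fix the number of vertices of each color, and the number $m_{\alpha\beta}$ of half-edges with $(h,\tilde h)=(\alpha,\beta)$. There are $N^{O(1)}$ choices, and each determines $\Phi$ and the edge count $m=\bar dN/2$.

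There are at most $e^{NH(\chi)}$ ways to color the vertices. There are then at most $e^{2mH(\tilde h\mid h)}$ ways to assign each half-edge the color of its partner. The number of compatible pairings is at most
$$\prod_{\alpha<\beta}m_{\alpha\beta}!\ \prod_\alpha(m_{\alpha\alpha}-1)!!\ \le\ \prod_{\alpha,\beta}m_{\alpha\beta}^{m_{\alpha\beta}/2}=(2m)^me^{-mH(h,\tilde h)}.$$
By (1), at most $e^{N\Phi}(2m)^m$ colored ported graphs have these counts. Each lies in $G$ with probability at most $A(d/N)^m$. Since $2m\le DN$ and $d\le D$, the probability that any of them does is at most $Ae^{N(\Phi+D\ln D)}$. A union bound over the counts with $\Phi<-D\ln D-1$ finishes the proof. ∎

Next we show that a small drop in the potential forces the views to resemble the branching process.

**Lemma 10.** *If $\Phi(\chi)-\Phi(\chi^{(r)})\le\eta$, then $\mathrm{KL}(\mu_r(\chi)\,\|\,\nu_r(\chi))\le3\eta(D+1)^r$.*

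*Proof.* Write $h_s,\tilde h_s,T_s,J_s$ for the quantities associated with $\chi^{(s)}$. By Lemma 8, $T_s\le\eta$ and $\bar dJ_s\le2\eta$ for $s<r$. By induction on $s$, the color $\chi^{(s)}(v)$ and the depth-$s$ view from $v$ determine each other.

Let $g_s(v,j)$ list the colors and parent ports at depth $s+1$ in the branch at port $j$. Given the depth-$s$ view, $\mathcal T(\chi)$ prescribes a law for each $g_s(v,j)$ and makes the branches independent. We measure two errors:

- $\alpha_s$ is the relative entropy of the true law of $(g_s(v,j))_j$ given $\chi^{(s)}(v)$ from the prescribed law, averaged over vertices;
- $\beta_s$ is the same quantity for the single list $g_s(v,j)$ given $h_s(v,j)$, averaged over half-edges.

The chain rule gives $\mathrm{KL}(\mu_r\|\nu_r)=\sum_{s<r}\alpha_s$. The definition of $Q$ gives $\beta_0=0$.

Given $h_s$, the variables $g_s$ and $\tilde h_s$ determine each other. Indeed, $g_s$ is exactly the part of the neighbor's depth-$s$ view that lies outside the view from $v$. Relative entropy from a product law equals the relative entropy from the product of the true marginals, plus the errors of those marginals. Thus
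$$\alpha_s=T_s+\bar d\beta_s.\tag{2}$$

Let $(\tilde v,\tilde\jmath)$ be the half-edge opposite to $(v,j)$. The pair $Z=(h_s,\tilde h_s)$ is a function of $h_{s+1}$. It carries the same information as
$$\big(\chi^{(s)}(\tilde v),\ \tilde\jmath,\ g_s(\tilde v,\tilde\jmath)\big).$$
Given $Z$, the variable $\tilde h_{s+1}$ carries the same information as
$$g_{s+1}(v,j)=\big(g_s(\tilde v,i)\big)_{i\ne\tilde\jmath},$$
and the prescribed law of this list depends only on $Z$. Hence $\beta_{s+1}=J_s+\beta'$, where $\beta'$ is the average relative entropy of its law given $Z$ from the prescribed law.

Fix the color $\chi^{(s)}(\tilde v)$ and the port $\tilde\jmath$. By the chain rule, the error of the other branches given branch $\tilde\jmath$ is at most the error of all branches together. Summing over at most $D$ ports gives $\bar d\beta'\le D\alpha_s$. With (2), for $s+1<r$ we get
$$\alpha_{s+1}\le T_{s+1}+\bar dJ_s+D\alpha_s\le3\eta+D\alpha_s.$$
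Since $\alpha_0\le\eta$, it follows that $\alpha_s\le3\eta(D+1)^s$. Summing over $s<r$ proves the lemma. ∎

**Proof of Lemma 4.** Set
$$\eta=\frac{\gamma^2}{3(D+1)^r},\qquad n_0=r\left\lceil\frac{\ln q+D\ln D+1}{\eta}\right\rceil.$$
We have $\Phi(\chi)\le\ln q$. The coloring $\chi^{(n_0)}$ has boundedly many colors, so Lemma 9 gives $\Phi(\chi^{(n_0)})\ge-D\ln D-1$. Some block of $r$ consecutive refinements therefore lowers $\Phi$ by at most $\eta$. Apply Lemma 10 and Pinsker's inequality at the start of that block. ∎

## 7 Optimal Rounding via Stationary Messages

Sampling once from an equilibrium between types leaves a constant fraction of players outside our tolerance when $k$ is fixed. Moving these players can shift other payoffs by order $D$, since the moves may all push in one direction.

The matrices $K$ remove this drift. We choose them so that the message in every round already has the law of the final message. A round then produces only a fluctuation, which the following lemma bounds.

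**Lemma 11.** *Let $(Y_j,Y_j')$ be at most $D$ independent pairs with values in $[k]^2$. Suppose $Y_j$ and $Y_j'$ have the same law and $\mathbb P(Y_j\ne Y_j')\le\beta$. If $f_1,\dots,f_k$ are $1$-Lipschitz in Hamming distance, then*
$$\mathbb P\Big(\max_a|f_a(Y)-f_a(Y')|\ge t\Big)\le4k\,e^{-t^2/(12\beta D)}+2^{-6\beta D}.$$

*Proof.* Let $S=\{j:Y_j\ne Y_j'\}$. By Chernoff's bound, $|S|<6\beta D$ except with probability $2^{-6\beta D}$.

Condition on $S$ and on the common values outside $S$. The pairs in $S$ remain independent. Their two marginals remain equal, because
$$\mathbb P(Y_j=a,\,Y_j\ne Y_j')=\mathbb P(Y_j=a)-\mathbb P(Y_j=Y_j'=a),$$
and likewise for $Y_j'$. So $f_a(Y)$ and $f_a(Y')$ have the same conditional mean. By McDiarmid's inequality, each deviates from it by at least $t/2$ with probability at most $2e^{-t^2/(2|S|)}$. Take a union bound. ∎

Consider the messages that travel toward the root of $\mathcal T(\chi)$. Such a message ignores the sender's parent. Its law is therefore determined by the color $h$ of the sending half-edge. Given a node's color and parent port, the message sequences from its children are independent of each other and of the node's own random choices.

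At a node other than the root, let $x^r$ and $U^r$ refer to the run that produces its upward message. At the root, let them refer to the run on all ports. We also set $U^R=u(\cdot,w^R)$. Let $E_0$ be the sure event, and let
$$E_r=\{\|U^r-U^{r-1}\|_\infty\ge\theta_r\},\qquad1\le r\le R.$$

Since Pick has regret at most $\theta+1\le\Theta_{r-1}$, the action $x^r$ has regret at most $\Theta_{r-1}<8\theta-10\theta_r$ under $U^{r-1}$. Consequently,
$$\text{outside }E_r,\qquad\max U^r-U^r(x^r)<8\theta-8\theta_r.\tag{3}$$
For $r<R$, the right side is at most $\Theta_r-2$.

**Lemma 12.** *There is a $K$ such that $\mathbb P(E_r)\le b_r$ for all $r\le R$ at every node, conditionally on its color and parent port.*

*Proof.* We temporarily damp the upward runs. When the test in round $r$ calls for a switch at a half-edge of color $h$, the switch is carried out with probability $\rho_h^r\in[0,1]$, independently. Let $p_h^r$ be the resulting law of $x^r$. Let $\sigma_h^r$ be the probability that round $r$ calls for a switch. Both are polynomials in $(K,\rho)$.

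Associate with $(K,\rho)$ the set of all $(K',\rho')$ satisfying the following for every $h$ and $r<R$:

- ${\rho'}_h^{\,r}=b_r/\max\{b_r,\sigma_h^r\}$;
- the stochastic matrix ${K'}_h^{\,r}$ maps $p_h^r$ to $p_h^R$, and changes a sample from $p_h^r$ with probability $\mathrm{TV}(p_h^r,p_h^R)$.

This set is nonempty, by maximal coupling. It is convex, since the conditions are linear in $(K',\rho')$. The correspondence has a closed graph on a compact convex domain. Kakutani's theorem gives a fixed point, which we now use.

At the fixed point, each of the messages $w^0,\dots,w^R$ sent from a half-edge of color $h$ has law $p_h^R$. Moreover $\mathbb P(x^{r+1}\ne x^r)\le\rho_h^r\sigma_h^r\le b_r$. Hence
$$\mathbb P(w^r\ne x^r)=\mathrm{TV}(p_h^r,p_h^R)\le\sum_{s\ge r}b_s=\tfrac{16}{15}b_r.$$
For $1\le r\le R$ this gives
$$\mathbb P(w^r\ne w^{r-1})\le\tfrac{16}{15}b_{r-1}+b_{r-1}+\tfrac{16}{15}b_r\le35b_r.$$

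Equality of the laws and this bound both survive averaging over the sender's color. So Lemma 11 applies at the receiver, with $\beta=35b_r$ and $t=\theta_r$. Using $\theta^2\ge2500D\kappa$ and $b_rD\ge1/b_r$, we obtain
$$\mathbb P(E_r)\le4k(2k)^{-5\cdot4^r}+2^{-210/b_r}\le b_r .$$

It remains to show that the damping is inactive. Since $b_0=1$, we have $\rho_h^0=1$. Suppose $\rho_h^{r-1}=1$ for some $r<R$. The derivation of (3) then applies, so round $r$ calls for a switch only on $E_r$. Thus $\sigma_h^r\le b_r$ and $\rho_h^r=1$. The damped runs are therefore exactly those of Algorithm 2. ∎

Fix this $K$. We must still compare a child's last message, which ignores the root, with her output, which does not. Call a child *fragile* if some sequence of inputs on her parent port would change the last action of her upward run.

**Lemma 13.** *Given the root's color, its children are fragile independently, each with probability at most $9\kappa/\theta$.*

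*Proof.* Fragility is determined by the child's subtree and the random choices in it, which gives independence.

We first examine Pick. If $\|U'-U\|_\infty\le1$, then
$$S_{\ell-2}(U)\subseteq S_\ell(U')\subseteq S_{\ell+2}(U).$$
Call Pick *stable at $U$* if the first element of $S_{\ell+2}(U)$ lies in $S_{\ell-2}(U)$. In that case $\mathrm{Pick}(U')=\mathrm{Pick}(U)$ for every such $U'$. For fixed $U$, stability fails with probability
$$\frac1\theta\sum_{\ell=2}^{\theta+1}\Big(1-\frac{|S_{\ell-2}|}{|S_{\ell+2}|}\Big)\le\frac1\theta\sum_{\ell=2}^{\theta+1}\ln\frac{|S_{\ell+2}|}{|S_{\ell-2}|}\le\frac{4\ln k}{\theta},$$
because the last sum telescopes.

Changing the inputs on one port changes each payoff by at most $1$ and each regret by at most $2$. Suppose that, in every round $r<R$ for which $E_r$ occurs, Pick is stable at $U^r$ and the tested regret differs from $\Theta_r$ by more than $2$. In the other rounds, (3) puts the tested regret at least $2$ below the threshold. By induction on $r$, no inputs on the parent port can change any action. The child is then not fragile.

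Now condition on the messages from her children, which determine every $U^r$ and $E_r$. The regret tested in round $r$ is independent of $\Theta_r$. It is therefore within $2$ of $\Theta_r$ with probability at most $5/\theta_r$. By Lemma 12, the probability of fragility is at most
$$\sum_{r<R}b_r\Big(\frac5{\theta_r}+\frac{4\ln k}{\theta}\Big)\le\frac{40/7+(64/15)\ln k}{\theta}\le\frac{9\kappa}{\theta}.\qquad∎$$

**Proof of Lemma 5.** The expected number of fragile children is at most $9\kappa D/\theta\le\theta/6$. By Chernoff's bound, there are fewer than $\theta$ of them except with probability $2^{-\theta}$.

Outside $E_R$, inequality (3) shows that the root's output has regret less than $8\theta$ against the messages $w^R$. Every child who is not fragile outputs her last message. Each fragile child adds at most $2$ to the root's regret. The regret is thus at most $10\theta$, except with probability
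$$b_R+2^{-\theta}\le17/\sqrt D\le4/\sqrt d.\qquad∎$$

## 8 Best Response Cleanup

**Proof of Lemma 7.** Let $B$ be the set of players with regret greater than $\epsilon$, and assume it is nonempty. Start with $W=B$. While some vertex outside $W$ has at least $2s$ neighbors in $W$, add it to $W$.

If $|B|$ vertices were added, we would have a set of size $2|B|\le sN/(10d)$ spanning at least $2s|B|$ edges. This contradicts sparsity, so $|W|<2|B|$. By sparsity again, every nonempty subset of $W$ contains a vertex with fewer than $2s$ neighbors in that subset.

Repeatedly remove such a vertex from $W$, and switch it to a best response to the current profile. After a player moves, fewer than $2s$ of her neighbors move, so her final regret is at most $4s$. A player outside $W$ has fewer than $2s$ neighbors who move, so her final regret is at most $\epsilon+4s$. Both stages run in the stated time using neighbor counters and a queue.

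If $s=10d$, sparsity applies to all vertex sets, and we run the second stage with $W=V$. ∎

## References

- [AS13] Y. Azrieli and E. Shmaya. Lipschitz games. *Math. Oper. Res.*, 2013.
- [BBS21] Á. Backhausz, C. Bordenave and B. Szegedy. Typicality and entropy of processes on infinite trees. arXiv:2102.02653.
- [BC15] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.
- [Bol80] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.
- [Bow10] L. Bowen. A measure-conjugacy invariant for free group actions. *Ann. of Math.*, 2010.
- [Bro97] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- [BRS11] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
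- [BS18] Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures Algorithms*, 2018.
- [DDM11] C. Daskalakis, A. Dimakis and E. Mossel. Connectivity and equilibrium in random games. *Ann. Appl. Probab.*, 2011.
- [DFHM22] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Tight inapproximability for graphical games. arXiv:2209.15151.
- [DGP09] C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- [DP15] C. Daskalakis and C. Papadimitriou. Approximate Nash equilibria in anonymous games. *J. Econom. Theory*, 2015.
- [GK22] P. Goldberg and M. Katzman. PPAD-complete pure approximate Nash equilibria in Lipschitz games. arXiv:2207.09962.
- [KLS01] M. Kearns, M. Littman and S. Singh. Graphical models for game theory. *UAI*, 2001.
- [Ope26] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, 2026.
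- [RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [Rub18] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 2018.
- [Spe85] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.
- [Yau21] M. Yau. Approximating Nash equilibrium in random graphical games. arXiv:2112.03442.

## A Optimality of the Approximation

**Proof of Theorem 2.** We adapt the Gale–Berlekamp example of [AS13]. The graph has a bipartite subgraph containing at least half its edges, and hence one of minimum degree at least $\bar d/4$. Call its sides $P$ and $P'$, with $|P|\ge|P'|$. Keep exactly $m$ edges at each vertex of $P$, where $m\ge\bar d/8$ is odd.

Let $n=\lfloor k/2\rfloor$. An action is a pair $(\xi,a)\in\{\pm1\}\times[n]$, with one action duplicated if $k$ is odd. For each kept edge $ij$ with $i\in P$, draw independent uniform signs $g_{ij}(a)$ for $a\in[n]$. On that edge, $j$ pays $i$ the amount $\frac12\xi_i\xi_jg_{ij}(a_i)$. The game is $1$-Lipschitz and zero-sum.

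Each player in $P'$ can secure a nonnegative payoff by choosing her sign. The sum of all regrets is therefore at least $\frac12\sum_{i\in P}Z_i$, where
$$Z_i=\max_{a\in[n]}\Big|\sum_jg_{ij}(a)\xi_j\Big|.$$
For fixed $\xi\in\{\pm1\}^{P'}$, the $Z_i$ are independent. Each is the maximum of $n$ independent copies of $|\Sigma_m|$, where $\Sigma_m$ is a sum of $m$ uniform signs.

We claim that $\mathbb P(Z_i<z)\le1/32$ for some $z=\Omega(\min\{m,\sqrt{m\ln k}\})$. The standard binomial lower bound gives absolute constants $c_1,C_1>0$ with
$$\mathbb P(\Sigma_m\ge z)\ge c_1e^{-C_1z^2/m}\qquad(0\le z\le m).$$
Taking $z=\min\{m,\sqrt{m\ln n/(2C_1)}\}$ yields $\mathbb P(Z_i<z)\le e^{-c_1\sqrt n}$. This proves the claim when $n$ exceeds an absolute constant. For smaller $n$, take $z=\sqrt m/64$. Since $\Sigma_m$ is odd and its atoms have mass at most $1/\sqrt m$, we have $\mathbb P(|\Sigma_m|<z)\le2z/\sqrt m=1/32$.

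The probability that some $\xi$ makes at least half the $Z_i$ smaller than $z$ is at most $2^{|P'|}2^{|P|}32^{-|P|/2}<1$. Fix $g$ for which this does not happen. Every profile then has total regret at least $|P|z/4$, shared among at most $2|P|$ players. Some player has regret at least $z/8$. ∎

## B Polymatrix Games at All Densities

**Proof of Corollary 3.** The game is $(2L/d)$-Lipschitz. Put $d_1=\lceil C_2(L/\epsilon)^4\ln k\rceil$, where $C_2$ is a large absolute constant. If $d\le d_1$, apply Theorem 1 with $\lceil d\rceil$, which takes finitely many values.

Otherwise, keep each edge independently with probability $d_1/d$ and multiply its payoffs by $d/d_1$. The sampled graph has law $G(N,d_1/N)$. With probability $1-o(1)$, Theorem 1 gives a profile with regret $O(\Delta)$ in the sampled game, where $\Delta=L\sqrt{\ln k/d_1}$.

For fixed profiles $x$ and $y$, consider the total gain
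$$\sum_v\big(u_v(y_v,x_{\partial v})-u_v(x_v,x_{\partial v})\big).$$
Its value in the sampled game is an unbiased estimate of its original value. The estimate is a sum of independent edge terms bounded by $4L/d_1$. Its variance is at most $16L^2N/d_1$, since $|E|\le dN$ with high probability. Bernstein's inequality and a union bound over the $k^{2N}$ pairs show that all these estimates have error $O(N\Delta)$, with probability $1-o(1)$.

Our profile therefore has average regret $O(\Delta)$ in the original game. At most $O(N\Delta/\epsilon)$ players have regret greater than $\epsilon/2$. Let $s=\lfloor\epsilon d/(16L)\rfloor$. For large $C_2$, we have $d\ge100$ and $s\ge\sqrt d$, and the number of these players is at most $sN/(20d)$. Lemmas 6(1) and 7 give regret at most $\epsilon/2+4s\cdot2L/d\le\epsilon$. ∎

## C Miscellaneous

**Proof of Lemma 6.** For (1), consider sets of size $n$ with $y=nd/(sN)\le1/10$. The probability that one of them spans at least $sn$ edges is at most
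$$A\Big[\frac{eN}{n}\Big(\frac{ey}{2}\Big)^s\Big]^n=A\Big[\frac{e^2d}{2s}\Big(\frac{ey}2\Big)^{s-1}\Big]^n\le Ay^n,$$
where we used $s\ge\sqrt d\ge10$. Since $y\le\min\{1/10,\,n/\sqrt N\}$, the sum over $n$ tends to zero.

If (2) fails, some set of $n=\lceil N/\sqrt d\rceil$ vertices touches at least $10dn$ edges. Such a set touches at most $nN$ vertex pairs. The probability is therefore at most $A[e\sqrt d\,(e/10)^{10d}]^n=o(1)$.

For (3), the expected number of cycles of length $j$ is at most $Ad^j$. Apply Markov's inequality. ∎

**Regular Graphs Are Spread.** In the configuration model on $Nd$ half-edges, a given set of $m\le Nd/2$ edges appears with probability at most
$$\frac{d^{2m}}{\prod_{i<m}(Nd-1-2i)}\le\Big(\frac{ed}{N}\Big)^m.$$
The inequality holds because the factors decrease and $(Nd-1)!!\ge(Nd/e)^{Nd/2}$. For fixed $d$, the model is simple with probability bounded away from zero, and is uniform when conditioned on being simple [Bol80]. The conditioning changes only the constant $A$.

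**Concentration Inequalities.** We use Chernoff's bound in the following form: a sum $Z$ of independent indicators satisfies $\mathbb P(Z\ge z)\le2^{-z}$ whenever $z\ge6\,\mathbb EZ$. McDiarmid's inequality states that a function $f$ of $n$ independent variables that is $1$-Lipschitz in Hamming distance satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-2t^2/n}$.
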